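# Multiple Descent in Every Order: Design All Generalization Curves at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of $D$ features has $D!$ generalization curves, one for each order in which the features are revealed. We show that for minimum-norm linear regression with $n\ge2$ samples, all of these curves can be prescribed simultaneously using independent features. Up to an additive constant, every function on the feature subsets of size at least $n+3$ is exactly the expected loss under some product of Gaussian mixtures. In particular, any pattern of ascents and descents can be made to appear in every order. The statement fails for $n=1$, and the additive constant cannot be dropped.

## 1 Introduction

A generalization curve records the test loss of a model as features are added to it. For least squares, the curve typically peaks at the interpolation threshold and then falls again [1, 9]. Chen, Min, Belkin and Karbasi [4] proved that much more can happen. For any pattern of ascents and descents starting at $n+8$ features, they constructed independent Gaussian and Gaussian mixture features whose curve follows that pattern.

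Their construction is tied to one order, since each new feature is tuned against its predecessors. They also observe that permuting the features can change the curve [4, Remark 4]. This leaves open the possibility that, for independent features, multiple descent merely reflects a poor ordering. Indeed, a replica calculation for Gaussian features finds no additional peaks when the features enter in order of decreasing variance [12]. Independence also looks restrictive, because $D$ univariate laws have to account for the losses of exponentially many subsets. We therefore ask:

- Can independent features always be reordered so that the overparametrized curve is monotone?
- If not, can one prescribed pattern appear in all orders?
- Which rankings of the feature subsets by loss are possible?

For every $n\ge2$ and subsets of size at least $n+3$, the answers are no, yes, and all of them.

**Our Contribution.** We treat the loss $L_S$ as a function of the set $S$ of revealed features. Theorem 1 states that for any function $h$ on the sets of size at least $n+3$, and any sufficiently large $C$, some product of finite Gaussian mixtures satisfies $L_S=C+h(S)$ for all these sets. Where [4] controls the signs of the increments along one order, this controls their exact values along all orders.

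The proof has three parts. We find a family of set functions whose cone contains the constant function in its interior. We then realize each member by a rare event in which $n$ columns of the design are large and nearly linearly dependent, and show that these events can be superposed without interference. Finally, a fixed point argument removes the approximation error. Section 5 gives the limits of the result.

## 2 Related Work

**Multiple Descent.** Besides [4], multiple descent has been studied for kernel interpolation [13] and anisotropic Gaussian models [3], and recently for degenerate or heterogeneous designs [11, 14]. These works follow one family of models as a size parameter varies. Holzmüller [10] proved that the loss with $d\ge n$ features is at least $n/(d-n+1)$ whenever the design has full rank almost surely. We are not aware of an earlier result that prescribes the loss of an interpolator on all feature subsets.

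**Feature Order and Subset Rankings.** The effect of the order on the peaks is examined in [12, 15]. The classical precedent for our theorem is due to Cover and Van Campenhout [6]. They showed that every ranking of measurement subsets compatible with inclusion is the ranking by Bayes error in some Gaussian classification problem with possibly dependent measurements; see also [5]. Our result concerns the finite-sample loss of a fixed algorithm. It uses independent features, and even the constraint from inclusion disappears.

**Volume Sampling.** Dereziński and Warmuth [7], extending work of Ben-Tal and Teboulle [2], wrote the pseudoinverse of a matrix as an average of pseudoinverses of column submatrices. Proposition 6 is a direct consequence of their identity.

## 3 Preliminaries and Problem Formulation

**Notation.** Let $[D]=\{1,\dots,D\}$. We write $A^+$ for the pseudoinverse, $\operatorname{col}A$ for the column space, and $\|\cdot\|$ for the Euclidean or spectral norm. The $j$-th coordinate of a vector $v$ is $v(j)$, and $\mathbf 1$ is the constant function one.

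**Distributions.** A *Gaussian mixture* is a finite mixture of nondegenerate univariate Gaussians. Throughout, $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_D$, where $\mathcal D_k$ has a density, mean zero and variance $\sigma_k^2<\infty$.

**Problem Setup.** We use the model of [4]. The $n$ training inputs and the test input $x$ are i.i.d. from $\mathcal D$. Let $b_k\in\mathbb R^n$ hold the training values of feature $k$. For $S\subseteq[D]$ with $|S|\ge n$, let $A_S$ have columns $(b_k)_{k\in S}$, and put $K_S=A_SA_S^\top$.

The responses are $A_S\beta_S$ plus standard Gaussian noise, and we fit the minimum-norm interpolator. Except in Remark 2 we take $\beta=0$. Since the coordinates of $x$ are uncorrelated, the excess loss is

$$L_S=\mathbb E\|(A_S^\top)^+x_S\|^2=\sum_{k\in S}\sigma_k^2f_k(S),\qquad f_k(S)=\mathbb E\|K_S^{-1}b_k\|^2. \tag{1}$$

We set $f_k(S)=0$ for $k\notin S$.

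**Orders and Curves.** Given an order of the features, $L_d$ denotes $L_S$ for the set $S$ of the first $d$ features. We work on

$$\mathcal S=\{S\subseteq[D]:|S|\ge n+3\}.$$

## 4 Designing All Curves

We begin with the main theorem and prove it at the end of the section.

**Theorem 1.** *Let $n\ge2$ and $D\ge n+3$. There are $\rho,C_0>0$ with the following property. For every $C\ge C_0$ and every $h:\mathcal S\to\mathbb R$ with $\|h\|_\infty\le\rho C$, there is a product of mean-zero Gaussian mixtures such that*

$$L_S=C+h(S)\qquad\text{for all }S\in\mathcal S.$$

Any given $h$ is admissible once $C$ is large. Taking $h$ to be a rank function, or a function of $|S|$, gives the following.

**Corollary 2.** *Let $n\ge2$ and $D\ge n+3$.*

*(a) Every ranking of $\mathcal S$, with ties allowed, is the ranking by loss for some independent features.*

*(b) For any real numbers $\Delta_{n+3},\dots,\Delta_{D-1}$, there are independent features such that, in each of the $D!$ orders, $L_{d+1}-L_d=\Delta_d$ for all $n+3\le d<D$.*

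For example, $\Delta_d=(-1)^d$ puts a peak at every second dimension in every order.

**Remark 1 (Scope).** The theorem concerns the expected loss. As with the ascents in [4], the construction relies on rare events, and we make no claim about typical training sets. Our $\rho$ and $C_0$ are not explicit, and sets of size at most $n+2$ are not covered.

The proof uses two tools. The first supplies the building blocks.

**Lemma 3 (Proof in Appendix A).** *Let $n\ge2$. There are distribution functions $F_1,\dots,F_D$ with $F_k(k)=0$, sets $T_1,\dots,T_N\subseteq[D]$ of size $n$, and thresholds $0\le y_1\le\dots\le y_N$ with $y_\gamma<\max T_\gamma$, such that $\mathbf 1$ is an interior point of the convex cone in $\mathbb R^{\mathcal S}$ generated by*

$$\phi_\gamma(S)=1\{T_\gamma\subseteq S\}\prod_{k\in S\setminus T_\gamma}F_k(y_\gamma),\qquad\gamma\in[N].$$

Fix these objects and let $\Gamma_m=\{\gamma:\max T_\gamma=m\}$. The second tool says that the $m$-th term of (1) can imitate any positive combination of the $\phi_\gamma$ with $\gamma\in\Gamma_m$, simultaneously for all $m$.

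**Theorem 4 (Proof in Appendix C).** *Let $\mathcal A\subset(0,\infty)^N$ be compact and let $\varepsilon>0$. There are $w_1,\dots,w_D,C_0>0$ such that, for each $C\ge C_0$, some family $(\mathcal D^\alpha)_{\alpha\in\mathcal A}$ of products of mean-zero Gaussian mixtures satisfies $\sigma_m^2=Cw_m$ and*

$$\Big|w_mf_m(S)-\sum_{\gamma\in\Gamma_m}\alpha_\gamma\phi_\gamma(S)\Big|\le\varepsilon\qquad(m\in[D],\ S\in\mathcal S).$$

*The law $\mathcal D^\alpha$ is continuous in $\alpha$ in total variation, and each $f_m(S)$ is continuous in $\alpha$.*

### 4.1 Proof of Theorem 1

By Lemma 3, the $\phi_\gamma$ span $\mathbb R^{\mathcal S}$, and $\mathbf 1$ is a combination of them with strictly positive coefficients. Hence for some $\rho>0$ there is an affine map $u\mapsto\alpha(u)\in(0,\infty)^N$ on the cube $\mathcal U=\{u:\|u-\mathbf 1\|_\infty\le2\rho\}$ such that $\sum_\gamma\alpha_\gamma(u)\phi_\gamma=u$.

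Apply Theorem 4 with $\mathcal A=\alpha(\mathcal U)$ and $\varepsilon=\rho/(2D)$. Let $\Phi(u)=(L_S/C)_{S\in\mathcal S}$, computed under $\mathcal D^{\alpha(u)}$. By (1), $\Phi$ is continuous and $\|\Phi(u)-u\|_\infty\le\rho/2$. Therefore

$$u\mapsto\mathbf 1+h/C+u-\Phi(u)$$

maps $\mathcal U$ continuously into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(u)=\mathbf 1+h/C$. ∎

**Remark 2 (Nonzero $\beta$).** A nonzero $\beta$ adds to $L_S$ the bias

$$\sum_{k\in S}\sigma_k^2\,\mathbb E\big[((A_S^+A_S-I)\beta_S)(k)^2\big]\le C\|\beta\|^2\max_kw_k.$$

The integrand is bounded, so the bias is continuous in $\alpha$. If $\|\beta\|^2\le\rho/(2\max_kw_k)$, we still have $\|\Phi(u)-u\|_\infty\le\rho$, and the same proof applies. Thus Theorem 1 holds for each $\beta$ in a ball whose radius depends only on $n$ and $D$.

## 5 Limits of the Design

Both a second sample and unequal variances are necessary.

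**Proposition 5.** *If $n=1$, the curve is non-increasing when the features are revealed in order of non-increasing variance. For any $n$, if all variances are equal, the curve is non-increasing for $d\ge n$ in every order.*

*Proof.* For $n=1$, equation (1) reads

$$L_d=\mathbb E\Bigg[\frac{\sum_{k\le d}\sigma_k^2b_k^2}{\sum_{k\le d}b_k^2}\cdot\frac1{\sum_{k\le d}b_k^2}\Bigg].$$

The first factor is a weighted mean of $\sigma_1^2\ge\dots\ge\sigma_d^2$, so both factors are non-increasing in $d$. With equal variances, $L_S=\sigma^2\,\mathbb E\operatorname{tr}K_S^{-1}$, and $K_S$ increases with $S$ in the Loewner order. ∎

It also matters that the order is fixed before the training inputs are drawn.

**Proposition 6.** *(a) If $|S|>n$, then $L_S\le\frac1{|S|-n}\sum_{k\in S}L_{S\setminus k}$.*

*(b) There is a randomized order, computed from the training inputs alone, along which the expected loss is non-increasing for $d\ge n$.*

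*Proof.* Pad all pseudoinverses with zero rows to size $D\times n$. Almost surely every $n$ columns of the design are linearly independent. In that case, [7, Section 3] shows that

$$\lambda_k=\frac{1-b_k^\top K_S^{-1}b_k}{|S|-n},\qquad k\in S,$$

is a probability vector and that $A_S^+=\sum_k\lambda_kA_{S\setminus k}^+$. Convexity gives

$$\|(A_S^+)^\top x\|^2\le\sum_{k\in S}\lambda_k\|(A_{S\setminus k}^+)^\top x\|^2.$$

Part (a) follows from $\lambda_k\le1/(|S|-n)$. For (b), start from $[D]$ and repeatedly delete feature $k$ with probability $\lambda_k$ until $n$ features remain. Reveal these first, and then the others in reverse order of deletion. ∎

Part (a) shows that the constant $C$ cannot be dropped. For $D\ge n+4$, taking $h=\rho C$ at $[D]$ and $h=-\rho C$ elsewhere shows that Theorem 1 requires $\rho\le n/(2D-n)$.

## 6 Conclusion

With at least two samples, independence of the features places no restriction on the differences between the losses of subsets of size at least $n+3$. Multiple descent can therefore be a property of the features that no fixed order removes. It remains open to determine the best $\rho$, and to decide whether Gaussian features always admit a monotone order at finite $n$.

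## A Proof of Lemma 3

Let $G_{k,m}$ be the distribution function equal to $(y-m+1)^{2^k}$ on $[m-1,m]$. For $1\le k<m\le D+1$, define recursively

$$F^{(m)}_{m-1}=G_{m-1,m},\qquad F_k^{(m)}=(1-\epsilon_m)F_k^{(m-1)}+\epsilon_mG_{k,m}\quad(k\le m-2),$$

where $\epsilon_m\in(0,1)$ is chosen below. Then $F_k^{(m)}$ is continuous and its law is supported on $[k,m]$. We will take $F_k=F_k^{(D+1)}$.

For an $n$-set $T$ with $\max T=m$ and for $0\le y<m$, let

$$\phi_{T,y}(S)=1\{T\subseteq S\}\prod_{k\in S\setminus T}F_k(y).$$

Since $F_k(y)=0$ for $k>m$, this function vanishes outside $\mathcal S_m=\{S\in\mathcal S:\max S=m\}$. It therefore suffices to prove the claim in each block $\mathbb R^{\mathcal S_m}$, for $n+3\le m\le D$.

Fix $m$, and first use $F_k^{(m)}$ in place of $F_k$. Let $\xi_k\sim F_k^{(m)}$, $k<m$, be independent. Let $\mu_T$ be the law of $\min_{k\in T\setminus m}\xi_k$, which is defined because $n\ge2$. This law has a positive density on $(m-1,m)$.

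For $S\in\mathcal S_m$, the integral $\int\phi_{T,y}(S)\,d\mu_T(y)$ is the probability that $T\setminus m$ indexes the $n-1$ largest of $(\xi_k)_{k\in S\setminus m}$. Summing over $T$ gives

$$\mathbf 1=\sum_T\int\phi_{T,y}\,d\mu_T(y)\qquad\text{on }\mathcal S_m. \tag{2}$$

Suppose $\mathbf 1$ is not interior to the cone generated by the $\phi_{T,y}$. By the separation theorem [8, Section 11], some $c\ne0$ satisfies $\langle c,\mathbf 1\rangle\le0$ and $\langle c,\phi_{T,y}\rangle\ge0$ for all $T,y$. By (2) and continuity, $\langle c,\phi_{T,y}\rangle=0$ for every $T$ and every $y\in(m-1,m)$.

On that interval, for $S\supseteq T$, the value $\phi_{T,y}(S)$ is a polynomial in $y$ of degree $\sum_{k\in S\setminus T}2^k$. These degrees are distinct, so $c(S)=0$ for all $S\supseteq T$. Every $S\in\mathcal S_m$ contains some $T$, so $c=0$, a contradiction.

Thus the cone contains a simplex with $\mathbf 1$ in its interior. Its vertices use finitely many generators, so $\mathbf 1$ is interior to the cone of a finite subfamily. Equivalently, this subfamily spans the block and represents $\mathbf 1$ with strictly positive coefficients. That property survives small perturbations of the generators.

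Choose the $\epsilon_m$ successively, each small enough to preserve the property in all earlier blocks. Listing the selected pairs $(T,y)$ by increasing $y$ completes the proof. ∎

## B Auxiliary Lemmas

For a positive semidefinite matrix $H$ and a vector $b$, put $q=b^\top Hb$ and

$$\Psi(H,b)=\frac{\|Hb\|^2}{(1+q)^2}.$$

Adding an element of $\ker H$ to $b$ does not change $\Psi$. The Sherman–Morrison formula and the bound $\|Hb\|^2\le\|H\|q$ give, for $m\in S$,

$$\|K_S^{-1}b_m\|^2=\Psi(K_{S\setminus m}^{-1},b_m),\qquad\Psi(H,b)\le\|H\|\min(q,1/q)\le\|H\|. \tag{3}$$

Also $\|K_S^{-1}b_m\|^2\le\|K_S^{-1}\|$, since $b_m^\top K_S^{-1}b_m\le1$.

For random $H$, write $\|H\|_{5/4}=(\mathbb E\|H\|^{5/4})^{4/5}$. Call a random matrix *$\delta$-smooth* if it is distributed as $Y+\delta G$, where $G$ has i.i.d. standard Gaussian entries and is independent of $Y$. The first lemma uses a chi-squared comparison that also appears in [4].

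**Lemma 7.** *If $A\in\mathbb R^{n\times d}$ is $\delta$-smooth and $d\ge n+2$, then $\|(AA^\top)^{-1}\|_{5/4}\le c_n\delta^{-2}$, where $c_n$ depends only on $n$.*

*Proof.* We have $\|(AA^\top)^{-1}\|\le\operatorname{tr}(AA^\top)^{-1}=\sum_i\operatorname{dist}_i^{-2}$, where $\operatorname{dist}_i$ is the distance from row $i$ to the span of the other rows. Given $Y$ and those rows, $\operatorname{dist}_i^2/\delta^2$ is noncentral chi-squared with $d-n+1\ge3$ degrees of freedom. It stochastically dominates $\chi^2(3)$, whose moment of order $-5/4$ is finite. ∎

The next lemma describes the effect of very large entries.

**Lemma 8.** *Let $B\in\mathbb R^{n\times d}$ be fixed, with $d\ge n$, and let $X\in\mathbb R^{n\times d}$ have a density. Let $P$ and $\Pi$ be the orthogonal projections onto $(\operatorname{col}B)^\perp$ and $\ker B$. Almost surely, as $t\to\infty$,*

$$\big((tB+X)(tB+X)^\top\big)^{-1}\to H=(PX\Pi X^\top P)^+,\qquad\ker H=\operatorname{col}B.$$

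*Proof.* In singular vector bases, $B=\operatorname{diag}(B_1,0)$ with $B_1$ invertible. Put $\Lambda_t=\operatorname{diag}(t^{-1}I,I)$. Then

$$\Lambda_t(tB+X)\to\tilde A=\begin{pmatrix}B_1&0\\X_{21}&X_{22}\end{pmatrix}.$$

Almost surely $X_{22}$, and hence $\tilde A$, has full row rank. The limit in question is therefore $\Lambda_\infty(\tilde A\tilde A^\top)^{-1}\Lambda_\infty$. By the Schur complement formula, this equals $\operatorname{diag}(0,(X_{22}X_{22}^\top)^{-1})$. ∎

A feature whose scale is spread over many orders of magnitude has small expected $\Psi$, uniformly over the other features.

**Lemma 9.** *For any $\kappa,\varepsilon>0$ there are $\delta_*>0$ and a finite mixture $Z$ of centered Gaussians of variance at least one with the following property. Suppose that $H,z,e$ are independent, where*

- *$H$ is positive semidefinite and $\|H\|_{5/4}\le\kappa$;*
- *the coordinates of $z\in\mathbb R^n$ are deterministic multiples, possibly zero, of independent copies of $Z$;*
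- *$e\in\mathbb R^n$ is centered Gaussian with covariance at most $\delta_*^2I$.*

*Then $\mathbb E\Psi(H,z+e)\le\varepsilon$.*

*Proof.* For an integer $M\ge2$, set $\delta_*=M^{-2}$ and $Z=M^{2U}g$. Here $U$ is uniform on $[M^2]$ and $g$ is an independent standard Gaussian. Write $|v|_H=(v^\top Hv)^{1/2}$.

For integers $0\le i<M$, the laws of $z$ and $M^{2i}z$ differ by at most $n/M$ in total variation. For fixed $H$, the $M$ events $\{M^{2i}|z|_H\in[1/M,M)\}$ are disjoint, so one of them has probability at most $1/M$. Hence

$$\mathbb P\big(|z|_H\in[1/M,M)\big)\le(n+1)/M.$$

Markov's inequality gives $\mathbb P(|e|_H>1/(2M))\le4n\kappa/M^2$. Outside these two events, $q=|z+e|_H^2$ satisfies $\min(q,1/q)\le4/M^2$. By (3) and Hölder's inequality,

$$\mathbb E\Psi(H,z+e)\le\frac{4\kappa}{M^2}+\kappa\Big(\frac{n+1}M+\frac{4n\kappa}{M^2}\Big)^{1/5}.$$

This tends to zero as $M\to\infty$. ∎

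The entries of a column are i.i.d., so any values we plant will also occur in unintended arrangements. The last lemma controls these arrangements.

Fix $m$ and vectors $a_{\gamma,k}\in\mathbb R^n$ for $\gamma\in\Gamma_m$ and $k\in T_\gamma$. Write $a=(a_{\gamma,m})_{\gamma\in\Gamma_m}$. A *pattern* on a set $S\ni m$ gives each position $(i,k)\in[n]\times S$ either no tag or one tag $(\gamma,j)\in\Gamma_m\times[n]$ with $k\in T_\gamma$. A pattern determines two objects:

- The matrix $B$ has columns indexed by $S\setminus m$. Its $(i,k)$ entry is $a_{\gamma,k}(j)$ if that position has tag $(\gamma,j)$, and zero if it is untagged.
- The linear map $J:(\mathbb R^n)^{\Gamma_m}\to\mathbb R^n$ has $(Ju)(i)=u_\gamma(j)$ if $(i,m)$ has tag $(\gamma,j)$, and $(Ju)(i)=0$ if it is untagged.

The pattern *triggers* $\gamma$ if $T_\gamma\subseteq S$, all columns outside $T_\gamma$ are untagged, and, after one common permutation of the rows, each $(i,k)$ with $k\in T_\gamma$ has tag $(\gamma,i)$.

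**Lemma 10.** *The vectors $a_{\gamma,k}$ can be chosen so that the following hold.*

*(a) For each $\gamma$, the vectors $a_{\gamma,k}$ with $k\ne m$ span a hyperplane $V_\gamma$ containing $a_{\gamma,m}$. Its unit normal $\nu_\gamma$ has no zero coordinate.*

*(b) If a pattern triggers no $\gamma$, then $Ja\notin\operatorname{col}B$ or $\operatorname{im}J\subseteq\operatorname{col}B$.*

*Proof.* Take the coordinates of all $a_{\gamma,k}$ with $k\ne m$ to be algebraically independent over $\mathbb Q$. For each $\gamma$, all maximal minors of these $n-1$ vectors are nonzero. This gives $V_\gamma$ and $\nu_\gamma$.

Let $W=\prod_\gamma V_\gamma$. There are finitely many patterns, and $B$ and $J$ do not involve $a$. We can therefore choose $a\in W$ outside every subspace $W\cap J^{-1}(\operatorname{col}B)$ that is proper in $W$. Then (a) holds.

For (b), suppose $Ja\in\operatorname{col}B$ and $\operatorname{im}J\not\subseteq\operatorname{col}B$. By the choice of $a$, we have $JW\subseteq\operatorname{col}B$, so $JW\ne\operatorname{im}J$. Each $V_\gamma$ projects onto any $n-1$ coordinates, since $\nu_\gamma$ has no zero coordinate. Hence column $m$ must carry all $n$ tags of a single $\gamma$. Permute the rows so that $(i,m)$ has tag $(\gamma,i)$. Then $JW=V_\gamma$ and $\operatorname{im}J=\mathbb R^n$, which forces $\operatorname{col}B=V_\gamma$.

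Let $v$ be a nonzero column of $B$, with index $k$. By algebraic independence, the relation

$$\det\big[v,(a_{\gamma,l})_{l\in T_\gamma\setminus m}\big]=0$$

is a polynomial identity in the chosen coordinates. Suppose a variable $a_{\gamma',k}(j)$ with $\gamma'\ne\gamma$ occupies a nonempty set $I$ of rows of $v$. Its coefficient is then the nonzero polynomial $\det[1_I,(a_{\gamma,l})_l]$, a contradiction. So $k\in T_\gamma$, and each entry of $v$ is zero or a coordinate of $a_{\gamma,k}$.

The other $n-2$ columns in the determinant consist of separate free variables. Thus $v$ is identically parallel to $a_{\gamma,k}$, that is, $v(i)a_{\gamma,k}(j)=v(j)a_{\gamma,k}(i)$ for all $i,j$. Comparing monomials gives $v=a_{\gamma,k}$.

Since $B$ has rank $n-1$, every column in $T_\gamma\setminus m$ is of this form, and all other columns vanish. The pattern therefore triggers $\gamma$. ∎

## C Proof of Theorem 4

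### C.1 The distribution

Fix the vectors of Lemma 10 for every $m$. The law of feature $k$ is a mixture of three kinds of components, grouped into stages.

- **Stage $m\in[D]$.** For each $\gamma\in\Gamma_m$ with $k\in T_\gamma$, and each $j\in[n]$, there is a component with tag $(\gamma,j)$:
$$\begin{cases}\mathcal N\big(R'_ma_{\gamma,k}(j),\,1\big)\ \text{ with weight }\pi_m,&k<m,\\[2pt]\mathcal N\big(R_ma_{\gamma,m}(j)+r_\gamma\nu_\gamma(j),\,\delta_m^2\big)\ \text{ with weight }\pi_m(\alpha_\gamma r_\gamma^2)^{1/n},&k=m.\end{cases}$$
- **Stage $D+1$.** There is one component $\mathcal N(\mu_k,\tau_k^2)$ with weight $\pi_{D+1}$ and $\tau_k\ge1$. It will set the mean and variance.
- **Stage $0$.** The remaining weight goes to the *base law*, the law of $s_\ell Z_k$. Here $Z_k$ is a mixture from Lemma 9, and $1=s_1\le\dots\le s_{N+1}$. The *level* $\ell\in[N+1]$ is independent of $Z_k$, with $\mathbb P(\ell\le\gamma)=F_k(y_\gamma)^{1/n}$ for $\gamma\in[N]$.

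Define

$$w_m=\frac1{n!\,\pi_m^{n^2}},\qquad Q_{\gamma,S}=\sum_{k\in S\setminus T_\gamma}\langle\nu_\gamma,b_k\rangle^2.$$

Let $p_m$ be $nD$ times the largest total weight of stage $m$, over all features and all $\alpha\in\mathcal A$. It bounds the probability that some training entry comes from stage $m$.

### C.2 Choice of parameters

Fix a tolerance $\theta\in(0,1)$ and put $\delta_0=1$. Carry out the following steps for $m=1,\dots,D$ in turn.

**Step 1.** Go through the $\gamma$ with $m-1\le y_\gamma<m$ in increasing order. Choose $r_\gamma\ge1$ and then $s_{\gamma+1}\ge s_\gamma$ so that, whatever the later choices,

$$\Big|\mathbb E_{\rm base}\big(1+Q_{\gamma,S}/r_\gamma^2\big)^{-2}-\phi_\gamma(S)\Big|\le\theta\qquad(T_\gamma\subseteq S\in\mathcal S). \tag{4}$$

Here $\mathbb E_{\rm base}$ means that all entries follow their base laws.

To see that this is possible, note that $\phi_\gamma(S)$ is the probability that every entry in the columns $S\setminus T_\gamma$ has level at most $\gamma$. If this probability is positive, these columns have indices $k<y_\gamma<m$. Their laws on this event are therefore already fixed, and a large $r_\gamma$ makes $Q_{\gamma,S}/r_\gamma^2$ small in probability there.

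Off this event, condition on the Gaussian component of each entry. Some $\langle\nu_\gamma,b_k\rangle$ is then Gaussian with standard deviation at least $s_{\gamma+1}\min_j|\nu_\gamma(j)|$. A large $s_{\gamma+1}$ makes $Q_{\gamma,S}/r_\gamma^2$ large in probability, uniformly in the later choices. This gives (4).

**Step 2.** All $r_\gamma$ with $\gamma\in\Gamma_m$ are now fixed, since $y_\gamma<m$. Choose $\pi_m>0$ so small that

$$p_m\Big(1+c_n\delta_{m-1}^{-2}\sum_{j<m}w_j\Big)\le\frac\theta{D+1}. \tag{5}$$

This fixes $w_m$.

**Step 3.** Apply Lemma 9 with $\kappa=c_n\delta_{m-1}^{-2}$ and accuracy $\theta/w_m$. Call the resulting mixture $Z_m$, and set $\delta_m=\min(\delta_*,\theta\delta_{m-1}/17)$.

After the last round, choose $\pi_{D+1}$ by (5). Then $\sum_mp_m\le\theta<1$, so the mixture weights are valid. The parameters $R_m,R'_m,\mu_k,\tau_k$ remain to be chosen.

### C.3 The contribution of one feature

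Take $m=1,\dots,D$ in turn, with $R_j,R_j'$ already chosen for $j<m$. If $m\notin S$, both terms in the inequality of Theorem 4 vanish. So let $m\in S\in\mathcal S$. We split $w_mf_m(S)$ according to the highest stage among the entries of $A_S$.

**The highest stage is $m'>m$.** Condition on the component of each entry. The matrix $A_{S\setminus m'}$ has at least $n+2$ columns and is $\delta_{m'-1}$-smooth. Moreover,

$$\|K_S^{-1}b_m\|^2\le\|K_S^{-1}\|\le\|K_{S\setminus m'}^{-1}\|.$$

By Lemma 7 and (5), these events together contribute at most

$$\sum_{m'>m}w_mp_{m'}c_n\delta_{m'-1}^{-2}\le\theta,$$

whatever the remaining parameters are.

**No stage exceeds $m$.** Condition also on the pattern of stage-$m$ tags. Feature $m$ has no components in stages $1,\dots,m-1$, so

$$A_{S\setminus m}=R'_mB+X,\qquad b_m=R_mJa+J\omega+z+e,\qquad\omega=(r_\gamma\nu_\gamma)_{\gamma\in\Gamma_m}.$$

The matrix $X$ is $\delta_{m-1}$-smooth. The vector $z$ has base entries in the untagged rows, the vector $e$ has $\mathcal N(0,\delta_m^2)$ entries in the tagged rows, and both vanish elsewhere. The variables $X,z,e$ are independent, and their laws involve none of the parameters still to be chosen.

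Let $R'_m\to\infty$. By Lemma 8, $K_{S\setminus m}^{-1}\to H$ almost surely, with $\ker H=\operatorname{col}B$. Lemma 7 and (3) give uniform integrability, so the conditional expectation of $\|K_S^{-1}b_m\|^2$ tends to $\mathbb E\Psi(H,b_m)$. Fatou's lemma gives $\|H\|_{5/4}\le c_n\delta_{m-1}^{-2}$.

Now let $R_m\to\infty$. By Lemma 10, there are three cases.

*Case 1: $Ja\notin\operatorname{col}B$.* Then $b_m^\top Hb_m\to\infty$ almost surely. By (3) and dominated convergence, the contribution tends to zero.

*Case 2: $\operatorname{im}J\subseteq\operatorname{col}B$.* Then $\Psi(H,b_m)=\Psi(H,z+e)$. Conditioning on the levels in $z$, Step 3 bounds its expectation by $\theta/w_m$. All such patterns together contribute at most $\theta$.

*Case 3: the pattern triggers some $\gamma$.* By exchangeability of the rows, we may assume the row permutation is the identity. Then $\operatorname{col}B=V_\gamma$, and $\ker B$ is spanned by the coordinates in $S\setminus T_\gamma$. Write $Q=Q_{\gamma,S}$ and $r=r_\gamma$. Lemma 8 gives $H=\nu_\gamma\nu_\gamma^\top/Q$, so

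$$\Psi(H,b_m)=g(\eta):=\frac{\eta^2}{(\eta^2+Q)^2},\qquad\eta=\langle\nu_\gamma,b_m\rangle\sim\mathcal N(r,\delta_m^2).$$

The columns in $T_\gamma$ carry the required tags with probability $n!\,\pi_m^{n^2}\alpha_\gamma r^2=\alpha_\gamma r^2/w_m$. Let $E$ be the event that the columns in $S\setminus T_\gamma$ contain no entry of stage $m$ or higher. The patterns triggering $\gamma$ thus contribute

$$\alpha_\gamma\,\mathbb E\big[r^2g(\eta)1_E\big], \tag{6}$$

where $\eta$ is independent of $(Q,1_E)$. We approximate the expectation in three steps.

First replace $\eta$ by $r$. On $[r/2,3r/2]$ we have $|g'|\le16/r^3$, and everywhere $0\le g\le1/(4Q)$. Since $|S\setminus T_\gamma|\ge3$, the variable $Q/\delta_{m-1}^2$ stochastically dominates $\chi^2(3)$ given $E$. Hence $\mathbb E[1_E/Q]\le\delta_{m-1}^{-2}$. Chebyshev's inequality gives $\mathbb P(|\eta-r|>r/2)\le4\delta_m^2/r^2$. The error is therefore at most

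$$16\delta_m/r+\delta_m^2/\delta_{m-1}^2\le\theta.$$

Next, $r^2g(r)=(1+Q/r^2)^{-2}$ lies in $[0,1]$. With probability at least $1-\theta$, all entries in the columns $S\setminus T_\gamma$ come from stage $0$, and then $E$ holds. Dropping $1_E$ and passing to the base laws costs at most $\theta$.

Finally, (4) shows that (6) is within $3\theta\alpha_\gamma$ of $\alpha_\gamma\phi_\gamma(S)$. If $T_\gamma\not\subseteq S$, no pattern triggers $\gamma$, and $\phi_\gamma(S)=0$.

**Fixing $R_m$ and $R'_m$.** The iterated limit above is uniform in $\alpha$ and $S$. Indeed, there are finitely many sets $S$ and finitely many assignments of Gaussian components to entries. Given an assignment with no stage above $m$, the conditional expectation does not depend on $\alpha$, and it has an iterated limit by the same argument.

We can therefore fix $R_m$, and then $R'_m$, so that the total contribution is within $\theta$ of its limit. Collecting the errors,

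$$\Big|w_mf_m(S)-\sum_{\gamma\in\Gamma_m}\alpha_\gamma\phi_\gamma(S)\Big|\le3\theta\Big(1+\max_{\alpha\in\mathcal A}\sum_\gamma\alpha_\gamma\Big).$$

This is at most $\varepsilon$ if $\theta$ is chosen small enough at the outset.

### C.4 Means, variances and continuity

The bounds above hold for all $\mu_k\in\mathbb R$ and all $\tau_k\ge1$. Choose $\mu_k$ so that feature $k$ has mean zero. Its variance is then $\pi_{D+1}\tau_k^2$ plus a continuous function of $\alpha$, which is bounded on $\mathcal A$. Hence there is $C_0$ such that, for every $C\ge C_0$ and every $k$, a unique $\tau_k\ge1$ makes the variance equal to $Cw_k$.

All mixture parameters are continuous in $\alpha$, so $\mathcal D^\alpha$ is continuous in total variation. The design is $\delta_D$-smooth for every $\alpha$. By Lemma 7, the variables $\|K_S^{-1}b_m\|^2$ are uniformly integrable over $\alpha$, and so $f_m(S)$ is continuous in $\alpha$. ∎
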